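# The Limits of Local and Counting Base Learners in the Yarowsky Algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Yarowsky algorithm [12] alternates between two steps: a base learner fits a classifier to the current labels, and the classifier supplies new labels. Much of its appeal is that the base learner only counts. The weight of a rule is its precision, possibly smoothed.

Abney [1] asked what such algorithms optimize. Taking the prediction for an example to be the mean of the predictions of its $m$ features, he showed that the negative log likelihood $H$ is reduced by a base learner called DL-EM. He could connect precision only to a second objective $K$, which bounds $H$ from above. Haffari and Sarkar [6] found an error in the labeling half of the argument for $K$, and repaired it by passing to a quadratic objective. They, and later Whitney and Sarkar [11], gave further variants with objectives of their own. None of this work says how much likelihood is lost by counting, or whether a better counting rule, or a better iteration than DL-EM, would lose less.

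This paper answers these questions in the worst case, for the mean prediction rule and a fixed labeling. Say that a base learner achieves *ratio* $\rho$ if its value of $H$ is always at most $\rho$ times the minimum. We determine the best ratio for two families of learners.

The first family consists of the *$r$-local* learners, which set the weights of a feature by looking at the examples at most $r$ steps away from it. **When $m$ is unrestricted, the best ratio is exactly $1+1/r$.** It is achieved by $r$ iterations of DL-EM from uniform weights. The case $r=1$ is raw precision, which is therefore always within a factor 2 of the minimum of $H$. The lower bound needs only two labels, and it allows randomization, unlimited computation, momentum and line search. Its data sets have $m$ at least exponential in $r$, so it does not exclude faster convergence when $m$ is fixed.

The second family consists of the *order-$k$* learners, which see the co-occurrence counts of all sets of at most $k$ features and may process them in any way. **If $k=m^{\alpha+o(1)}$, the best ratio tends to $\max\{1,\,2-2\alpha\}$ as $m\to\infty$.** Thus no objective built from pairs of features, or from tuples of any fixed size, improves on the factor 2 of raw precision. Matching the guarantee of two iterations of DL-EM takes counts of order about $m^{1/4}$.

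We also show that, if many labels are allowed, the lower bounds for fixed $r$ and $k$ hold for labelings that the Yarowsky labeling step leaves unchanged.

Several of our tools come from elsewhere. The upper bound for DL-EM is the telescoping argument of Csiszár and Tusnády [4], together with the observation that the initial divergence is at most the minimum of $H$. Hiding useful vertices among decoys in a graph of large girth is the method that Kuhn, Moscibroda and Wattenhofer [7] used for covering problems; we need a different graph to obtain an exact constant for likelihood. Dragomir et al. [5] and Aguirre and Ostrovskii [2] show that the $1/r$ rate cannot be accelerated over broad classes of relatively smooth functions. Those are oracle bounds, in which the hard function may be chosen anywhere in the class, whereas ours concerns $H$ itself. Finally, the threshold $k\approx\sqrt m$ is familiar from approximate inclusion-exclusion [8] and the approximate degree of OR [9], and our moment matching adapts Špalek's dual polynomial [10].

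## 2 Base Learners

### 2.1 The Objective Function H

A *data set* is a finite multiset $X$ of $N$ examples. Each example $x$ has a set $F_x$ of exactly $m$ features and a label $Y(x)$, one of $L\ge2$. We write $F$ for the set of features that occur, $X_f$ for the examples with feature $f$, and $X_fY_j$ for those among them with label $j$. Logarithms are natural.

A classifier $\theta$ gives each feature $f$ a distribution $\theta_f$ over labels. It predicts label $j$ for $x$ with probability

$$\pi_x(j)=\frac1m\sum_{f\in F_x}\theta_{fj}$$

We abbreviate $\pi_x(Y(x))$ to $p_x$, and define

$$H(\theta)=-\sum_x\log p_x \qquad\qquad H^*=\min_\theta H(\theta)$$

A base learner maps a data set to a classifier, possibly at random. It achieves ratio $\rho$ if $\mathrm E\,H(\theta)\le\rho H^*$ on every data set.

Abney also admits unlabeled examples, treating their labels as uniform. To cover that case, replace each unlabeled example by one copy for every label, and each labeled example by $L$ copies. This multiplies $H$ by $L$. It also turns his learners DL-1-VS and DL-EM-X into the raw precision and DL-EM defined next.

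### 2.2 Precision and the Algorithm DL-EM

Raw and smoothed precision are

$$q_{fj}=\frac{|X_fY_j|}{|X_f|}\qquad\qquad \tilde q_{fj}=\frac{|X_fY_j|+\epsilon}{|X_f|+L\epsilon}$$

Raw precision minimizes $K=-\sum_x\sum_{f\in F_x}\log\theta_{fY(x)}$, and $H\le K/m$. This inequality alone yields no bounded ratio. Let $m=2$, let all examples share one feature and have one private feature each, and let exactly one example be labeled differently from the rest. Then $\min K\ge\log N$, while $H^*\le\log2$.

The algorithm DL-EM is given in table 1. Its initial weights $w_x^{(0)}$ are uniform, so $\theta^{(1)}=q$. By induction, $\theta^{(t)}_{fj}>0$ whenever $X_fY_j$ is nonempty, so every step is well defined.

> (1) Set $\theta^{(0)}_{fj}=1/L$
>
> (2) For $t=0,\dots,r-1$:
>
> &emsp;(2.1) Set $w^{(t)}_x(f)=\theta^{(t)}_{fY(x)}/(m\,p_x^{(t)})$ for each $x$ and $f\in F_x$
>
> &emsp;(2.2) Set $n^{(t)}_{fj}=\sum_{x\in X_fY_j}w_x^{(t)}(f)$ and $n_f^{(t)}=\sum_jn^{(t)}_{fj}$
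>
> &emsp;(2.3) Set $\theta^{(t+1)}_{fj}=n^{(t)}_{fj}/n_f^{(t)}$

Table 1: $r$ iterations of DL-EM from uniform weights

**Theorem 1** *On every data set, $H(\theta^{(r)})\le(1+1/r)H^*$ for all $r\ge1$. In particular, $H(q)\le2H^*$. Moreover, $H(\tilde q)\le2H^*+L\epsilon|F|/m$.*

**Proof.** Let $\theta$ be any classifier with finite $H$. Define $w_x$, $n_{fj}$ and $n_f$ from it as in steps (2.1) and (2.2). Let $\Delta_t=\sum_xD(w_x\|w_x^{(t)})$, where $D$ is Kullback-Leibler divergence. Expanding the logarithm in $\Delta_t$ gives

$$H(\theta^{(t)})-H(\theta)=\sum_{f,j}n_{fj}\log\frac{\theta_{fj}}{\theta^{(t)}_{fj}}-\Delta_t$$

where terms with $n_{fj}=0$ are omitted. The sum can only increase if we replace $\theta_{fj}$ by $n_{fj}/n_f$. For $t\ge1$ it is therefore at most

$$\sum_{f,j}n_{fj}\log\frac{n_{fj}}{n^{(t-1)}_{fj}}-\sum_fn_f\log\frac{n_f}{n_f^{(t-1)}}$$

The first sum is at most $\Delta_{t-1}$, by the log-sum inequality. The second is nonnegative, because the $n_f$ and the $n_f^{(t-1)}$ both total $N$. Hence

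$$H(\theta^{(t)})-H(\theta)\le\Delta_{t-1}-\Delta_t\tag1$$

Taking $\theta=\theta^{(t-1)}$ makes $\Delta_{t-1}=0$, so $H(\theta^{(t)})$ is non-increasing in $t$. Now let $\theta$ minimize $H$, and sum (1) over $t=1,\dots,r$:

$$r\,[H(\theta^{(r)})-H^*]\le\Delta_0=\sum_x\sum_{f\in F_x}w_x(f)\log\frac{\theta_{fY(x)}}{p_x}\le\sum_x\log\frac1{p_x}=H^*$$

For smoothed precision we use a Cauchy-Schwarz step like that of Barnum and Knill [3]. With the same $\theta$, let $v_x=\frac1m\sum_{f\in F_x}\theta_{fY(x)}^2/\tilde q_{fY(x)}$. Then $p_x(\theta)^2\le p_x(\tilde q)\,v_x$, so

$$H(\tilde q)-2H^*\le\sum_x\log v_x\le\sum_xv_x-N\le\frac1m\sum_f(|X_f|+L\epsilon)\sum_j\theta_{fj}^2-N\le\frac{L\epsilon|F|}m$$

□

## 3 Local Learners

### 3.1 Definition

Consider the bipartite graph that joins each example to its features. The *$r$-neighborhood* of a feature $f$ consists of the examples within distance $2r-1$ of $f$, with their labels and features. Two neighborhoods are *isomorphic* if there is a graph isomorphism between them that preserves labels and maps one central feature to the other. A learner is *$r$-local* if $\mathrm E\,\theta_f=\mathrm E\,\theta_g$ whenever $f$ and $g$ are features of the same data set with isomorphic $r$-neighborhoods.

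Raw and smoothed precision are 1-local. To obtain further examples, observe that

$$\frac{\partial H}{\partial\theta_{fj}}=-\sum_{x\in X_fY_j}\frac1{m\,p_x}$$

involves only features that share an example with $f$. Suppose a method keeps a state at each feature, which determines that feature's weights, and starts with all states equal. Suppose it updates all states by a common rule, using the old state, the feature's own partial derivatives, and any numbers that are shared by all features. By induction, it is $r$-local if it evaluates at most $r$ gradients. The shared numbers may depend on the whole data set, as step sizes and inner products do. This covers DL-EM, its over-relaxed and extrapolated versions, and gradient methods with momentum or line search.

**Theorem 2** *Let $r\ge1$ and $s\ge2$ be integers, and put $m=s^r$ and $u=\lceil2r(1+\log m)\rceil$. There is a data set with two labels, $m$ features per example and $H^*>0$, on which every $r$-local learner has*

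$$\mathrm E\,H(\theta)\ \ge\ \frac{(1+1/r)\log m-\log u}{\log m+5}\;H^*$$

Letting $s\to\infty$ and applying theorem 1 yields:

**Corollary 1** *For every $r\ge1$, the best ratio achieved by an $r$-local learner, with $m$ unrestricted, is exactly $1+1/r$.*

The lower bound also applies to a learner that computes $\theta_f$ from the $r$-neighborhood of $f$ using the names of its features and examples. Renaming at random makes such a learner $r$-local, so the bound holds for some choice of names.

### 3.2 The Data Set

Call the labels positive and negative. The positive examples fall into types $E_0,\dots,E_r$, and their features fall into types $G_0,\dots,G_{r+1}$. An example in $E_i$ has $a_{i\ell}$ features in $G_\ell$, where

$$a_{i\ell}=\begin{cases}s^{r-\ell}-s^{r-\ell-1}&\text{if }\ell<i\\ s^{r-i}&\text{if }\ell=i+1\\0&\text{otherwise}\end{cases}$$

Each row sums to $m$. Table 2 shows the case $r=3$.

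| | $G_0$ | $G_1$ | $G_2$ | $G_3$ | $G_4$ |
|---|---|---|---|---|---|
| $E_0$ | 0 | $s^3$ | 0 | 0 | 0 |
| $E_1$ | $s^3-s^2$ | 0 | $s^2$ | 0 | 0 |
| $E_2$ | $s^3-s^2$ | $s^2-s$ | 0 | $s$ | 0 |
| $E_3$ | $s^3-s^2$ | $s^2-s$ | $s-1$ | 0 | 1 |

Table 2: The numbers $a_{i\ell}$ for $r=3$

Most positive examples will lie in $E_r$, and the cheap way to predict them is through $G_{r+1}$. Any other type of feature costs about $s/u$ times as much, or more. The remaining positive examples serve to disguise $G_r$ as $G_{r+1}$.

Let $\nu_r=u$, and $\nu_i=1$ for $i<r$. Put $e_\ell=\sum_i\nu_ia_{i\ell}$, which is positive, and let $d$ be a common multiple of the $e_\ell$. Take $d\nu_i$ examples of type $E_i$ and $e_\ell$ features of type $G_\ell$. Join them so that each example in $E_i$ has $a_{i\ell}$ edges to $G_\ell$, and each feature in $G_\ell$ has $d\nu_ia_{i\ell}/e_\ell$ edges to $E_i$. The totals on the two sides agree, so this is possible if we allow parallel edges. Every feature has degree $d$.

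Next we remove short cycles. Free groups are residually finite. Hence there is a finite group $\Gamma$ with an element $g_e$ for each edge $e$, such that no nonempty reduced word of length at most $4r$ in these elements and their inverses equals the identity. Replace each vertex $v$ by vertices $(v,g)$, $g\in\Gamma$, of the same type. For each edge $e$ between $x$ and $f$, join $(x,g)$ to $(f,gg_e)$. The number of edges from each vertex to each type is unchanged. A cycle in the new graph spells a reduced word equal to the identity, so there are no parallel edges and no cycles of length at most $4r$. Writing $n=d|\Gamma|$, we have

$$|E_i|=n\nu_i\qquad\qquad d\,|G_\ell|=ne_\ell\tag2$$

Finally, give each feature in $G_0$ exactly $sdm$ negative examples, and each feature in $G_1,\dots,G_{r+1}$ exactly $dm$. The other $m-1$ features of a negative example are private to it. This creates no cycles. Since some feature occurs with both labels, $H^*>0$.

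### 3.3 The Lower Bound

The proof of theorem 2 rests on the following lemma.

**Lemma 1** *All features in $G_r\cup G_{r+1}$ have isomorphic $r$-neighborhoods.*

**Proof.** Call two positive examples, or two non-private features, *$t$-alike* if their type indices are equal or are both at least $t$. This is an equivalence relation, and it becomes coarser as $t$ decreases. We make two observations. Both are immediate when the types are equal, so suppose that both indices are at least $t$.

(a) For $t\ge1$, two $t$-alike features have equally many negative examples, and equally many positive examples in each $(t-1)$-alike class. Indeed, both have $dm$ negative examples. Since $a_{i\ell}>0$ implies $i\ge\ell-1$, all $d$ positive examples of either feature have index at least $t-1$.

(b) For $t\ge0$, two $t$-alike examples have equally many features in each $t$-alike class. Indeed, for $\ell<t$ both have $s^{r-\ell}-s^{r-\ell-1}$ features in $G_\ell$, and their remaining features lie in a single class.

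The $r$-neighborhoods are trees, and their roots are $r$-alike. We match them level by level, so that matched features at depth $2h$ are $(r-h)$-alike and matched positive examples at depth $2h+1$ are $(r-h-1)$-alike. Given a matched pair, (a) or (b) says that their neighbors can be matched class by class. Their parents, if any, are already matched and lie in the same class, so their children can be matched class by class as well. Negative examples and their private features are matched using (a). The process ends with the features at depth $2r$, which are leaves. □

**Proof of theorem 2.** We first bound $H^*$. Set $\theta_{f+}=1$ on $G_{r+1}$, set $\theta_{f+}=1/(sm)$ on $G_0,\dots,G_r$, and set $\theta_{f+}=0$ on private features. Each example in $E_r$ contributes at most $\log m$ to $H$, and each other positive example at most $\log(sm)$. A negative example of $f$ contributes $-\log(1-\theta_{f+}/m)\le2\theta_{f+}/m$. By (2), the negative examples of $G_{r+1}$ contribute at most $2nu$ in all. The others contribute at most $\frac{2n}m\sum_\ell e_\ell=2n(u+r)$. Since $r\log(sm)+2r\le u$,

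$$H^*\le nu(\log m+5)\tag3$$

Now consider an $r$-local learner. Let $z_\ell$ be the average of $\mathrm E\,\theta_{f+}$ over $f\in G_\ell$. By lemma 1, $z_{r+1}=z_r$. All features of one type have equally many examples in $E_r$, so the average of $\mathrm E\,p_x$ over $E_r$ is $Z/m$, where

$$Z=\sum_{\ell<r}a_{r\ell}z_\ell+z_r$$

By Jensen's inequality, $E_r$ contributes at least $-nu\log(Z/m)$ to $\mathrm E\,H$.

A negative example of $f$ contributes at least $\theta_{f+}/m$. By (2), the negative examples together contribute at least

$$n\Big[se_0z_0+\sum_{\ell=1}^re_\ell z_\ell\Big]$$

We have $e_0\ge a_{r0}$. For $1\le\ell\le r$ we have $e_\ell\ge a_{\ell-1,\ell}=s^{r-\ell+1}$, which is at least $s$ times the coefficient of $z_\ell$ in $Z$. Hence the bracket is at least $sZ$. Putting $y=sZ/u$,

$$\mathrm E\,H\ \ge\ nu\Big[y-\log y+\log\frac{ms}u\Big]\ \ge\ nu\log\frac{ms}u\tag4$$

Since $\log(ms)=(1+1/r)\log m$, the theorem follows from (3) and (4). □

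## 4 Counting Learners

### 4.1 Definition

Abney [1, section 5] motivates a different route beyond single features: rewarding agreement between pairs of them. Minimizing such an objective is a global computation, so theorem 2 need not apply to it. It does, however, use little information about the data.

The *order-$k$ counts* of a data set record, for each label $j$ and each set $W$ of at most $k$ features, how many examples have label $j$ and possess all of $W$. A learner has *order $k$* if the distribution of its output depends on the data only through $m$, $L$ and these counts. Consider any objective that sums, over examples and $k$-tuples of their features, a function of the label and of the weights of those features. As a function of $\theta$, it is determined by the order-$k$ counts. Thus minimizing $K$ is a learner of order 1, and adding pairwise agreement terms gives a learner of order 2.

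Let $\rho(k,m)$ be the infimum of the ratios achieved by order-$k$ learners on data sets with $m$ features per example. The main result of this section is corollary 2, which determines $\rho$ asymptotically. It follows from a lower bound (theorem 3) and an upper bound (theorem 4).

### 4.2 The Lower Bound

**Theorem 3** *Let $m\ge3$ and $k\ge1$. Put $s=\lfloor m/k^2\rfloor$ and $n=\lfloor s/\log m\rfloor$, and suppose $n\ge1$. Then, already with two labels,*

$$\rho(k,m)\ \ge\ \frac{\log m+\log n}{\log m+16}$$

We use interpolation at the squares, as in [10].

**Lemma 2** *There are rationals $c_1,\dots,c_k$ with $\sum_h|c_h|\le4/s$ such that every polynomial $P$ of degree at most $k$ satisfies*

$$P(1)-P(0)=\sum_{h=1}^kc_h\,[P(sh^2)-P(0)]$$

**Proof.** Take the Lagrange basis for the nodes $0,s,4s,\dots,sk^2$, and let $c_h$ be the value at 1 of the basis polynomial for $sh^2$. The identity follows because the basis polynomials sum to 1. With products over $1\le i\le k$, $i\ne h$,

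$$|c_h|=\frac1{sh^2}\prod_i\frac{si^2-1}{s|i^2-h^2|}\le\frac1{sh^2}\prod_i\frac{i^2}{|i^2-h^2|}=\frac1{sh^2}\cdot\frac{2(k!)^2}{(k-h)!\,(k+h)!}\le\frac2{sh^2}$$

and $\sum_h2/h^2<4$. □

**Proof of theorem 3.** We construct $n$ data sets with identical order-$k$ counts. Examples carry nonnegative rational weights. Multiplying all weights by a common denominator turns them into multiplicities and leaves ratios unchanged.

The features form disjoint blocks $A_1,\dots,A_n,B$, each of size $m$. For $0\le a\le m$, let $S_i(a)$ consist of all positive examples with $a$ features from $A_i$ and $m-a$ from $B$, equally weighted, with total weight 1. The collection $S_i(0)$ does not depend on $i$; call it $S(0)$.

Let $W$ be a set of at most $k$ features. The weight of the examples in $S_i(a)$ that possess $W$ is zero unless $W\subseteq A_i\cup B$. If $W$ has $v$ features in $A_i$ and its other $v'$ in $B$, the weight is

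$$\binom av\binom{m-a}{v'}\Big/\left[\binom mv\binom m{v'}\right]$$

In either case it is a polynomial in $a$ of degree at most $k$. Let $c_h^+$ and $c_h^-$ be the positive and negative parts of $c_h$, and define

$$R_i=\sum_h\big[c_h^-S_i(sh^2)+c_h^+S(0)\big]\qquad R_i'=\sum_h\big[c_h^+S_i(sh^2)+c_h^-S(0)\big]$$

Each has weight at most $4/s$. By lemma 2, the collections $S_i(1)+R_i$ and $S(0)+R_i'$ have the same order-$k$ counts.

The positive examples of data set $i$ are

$$S_i(1)+R_i+\sum_{i'\ne i}R'_{i'}$$

Their counts equal those of $S(0)+\sum_{i'}R'_{i'}$, whatever $i$ is. The negative examples are the same in all $n$ data sets. There is one of weight 1 with feature set $A_{i'}$, for each $i'$, and one of weight $mn$ with feature set $B$.

To bound $H^*$ on data set $i$, set $\theta_{f+}=1/2$ on $A_i$ and $\theta_{f+}=1/(2mn)$ elsewhere. The negative examples contribute at most $\log2+2$, and $S_i(1)$ contributes at most $\log(2m)$. The remaining positive examples have weight at most $4n/s\le4/\log m$, and cost at most $\log(2mn)\le3\log m$ per unit weight. Hence

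$$0<H^*\le\log m+16\tag5$$

Now fix any $\theta$. Let $y_i$ and $y_B$ be the averages of $\theta_{f+}$ over $A_i$ and over $B$, and put $y=\sum_iy_i+mn\,y_B$. The negative examples contribute at least $y$. In data set $i$, the average of $p_x$ over $S_i(1)$ is at most $y_i/m+y_B$, and the average of this over $i$ is $y/(mn)$. By Jensen's inequality, the average of $H(\theta)$ over the $n$ data sets is at least

$$y-\log y+\log(mn)\ge\log(mn)$$

An order-$k$ learner has the same output distribution on all $n$ data sets. On one of them, therefore, $\mathrm E\,H\ge\log(mn)$. Comparing with (5) proves the theorem. □

### 4.3 The Algorithm DL-C

We now show that the exponent in theorem 3 is correct. The learner that does so, DL-C, shows what the counts determine; we do not claim that it is efficient.

DL-EM weights each example by $1/p_x$. DL-C replaces this by a weight that is a polynomial of low degree in the features of the example. It uses the truncated geometric series

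$$P(z)=\sum_{i=0}^{k-1}(1-z)^i=\frac{1-(1-z)^k}z$$

which is accurate when $z$ is well above $1/k$. It also uses a coarser approximation to $1/z$ that reaches down to about $1/k^2$.

**Lemma 3** *Let $k\ge3$ and $\delta=1/(k-1)^2$. There is a polynomial $Q$ of degree $k-2$ with*

$$\frac1{4(z+\delta)}\le Q(z)\le\frac1z\qquad\text{for }0<z\le1$$

**Proof.** Let $T$ be the Chebyshev polynomial of degree $k-1$. It is bounded in absolute value by 1 on $[-1,1]$, and it is increasing and convex on $[1,\infty)$, with $T(1)=1$ and $T'(1)=1/\delta$. Hence $T(1+\delta)\ge2$. Put $R(z)=T(1+\delta-z)/T(1+\delta)$. Then $R(0)=1$, and $|R|\le1/2$ on $[\delta,1]$. By convexity, $0\le R(z)\le1-z/(2\delta)$ on $[0,\delta]$. Take $Q(z)=(1-R(z))/(2z)$. □

Put $b=1+\log m$. For a classifier $\theta$ with positive entries, an example $x$ with label $j$, and $f\in F_x$, define

$$\sigma_{xf}=\frac1m\sum_{g\in F_x}\min\Big\{\frac{\theta_{gj}}{\theta_{fj}},1\Big\}\qquad\qquad\lambda_{xf}=P(p_x)+\frac{(1-p_x)\,Q(\sigma_{xf})}{b^2\,\theta_{fj}}$$

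$$U_{fj}(\theta)=\frac1m\sum_{x\in X_fY_j}\lambda_{xf}$$

For fixed $\theta$, $f$ and $j$, both $p_x$ and $\sigma_{xf}$ are linear in the indicators $[\![g\in F_x]\!]$. So $[\![f\in F_x]\!]\lambda_{xf}$ is a polynomial of degree at most $k$ in these indicators, and the function $U$ is determined by the order-$k$ counts.

Let $\Theta_\tau$ be the set of classifiers whose entries are all at least $\tau$. The algorithm is given in table 3.

> (1) For $\tau=1/(2L),\,1/(3L),\dots$, choose $\theta^\tau\in\Theta_\tau$ such that $U(\theta^\tau)\cdot(\theta'-\theta^\tau)\le0$ for all $\theta'\in\Theta_\tau$
>
> (2) Return a limit point of the $\theta^\tau$

Table 3: The order-$k$ learner DL-C

The choice in step (1) is always possible. The map that sends $\theta$ to the Euclidean projection of $\theta+U(\theta)$ onto $\Theta_\tau$ is continuous, so it has a fixed point by Brouwer's theorem. A fixed point satisfies the stated inequality. We make all choices as functions of $U$ alone, so DL-C has order $k$.

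**Theorem 4** *Let $3\le k\le m$, and put*

$$\gamma=\max\Big\{0,\ 1-\frac{2\log(k-1)}{\log m}\Big\}\qquad\qquad\eta=\frac1b+\frac{\log(16b^2)}{\log k}$$

*If $\eta<1$, then DL-C achieves ratio $(1+\gamma)/(1-\eta)$, for any number of labels.*

We need an inequality for a single example.

**Lemma 4** *Let $\theta$ and $\theta'$ have positive entries, let $x$ have label $j$, and put $h=-\log p_x(\theta)$ and $h'=-\log p_x(\theta')$. With $\lambda$ computed from $\theta$,*

$$\frac1m\sum_{f\in F_x}(\theta'_{fj}-\theta_{fj})\lambda_{xf}\ \ge\ (1-\eta)h-(1+\gamma)h'$$

**Proof.** We drop the subscripts $x$ and $j$, and write $\langle\cdot\rangle$ for the average over $f\in F_x$. Thus $p=\langle\theta_f\rangle=e^{-h}$ and $p'=\langle\theta'_f\rangle=e^{-h'}$.

The feature with the $i$-th largest $\theta_f$ has $\sigma_f\ge i/m$. By lemma 3,

$$\langle Q(\sigma_f)\rangle\le\sum_{i=1}^m\frac1i\le b\tag6$$

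Since $\sigma_f\theta_f\le p$, lemma 3 also gives

$$\Big\langle\frac{\theta'_fQ(\sigma_f)}{\theta_f}\Big\rangle\ge\frac14\Big\langle\frac{\theta'_f}{p+\delta\theta_f}\Big\rangle$$

We bound the last average in two ways. Because $\theta_f\le mp$, it is at least $p'/(p(1+\delta m))$. By Cauchy-Schwarz and $\theta'_f\le1$, it is also at least

$$\frac{p'^2}{\langle\theta'_f(p+\delta\theta_f)\rangle}\ge\frac{p'}{p(1+\delta/p')}$$

Let $y=\min\{m,1/p'\}$. Since $\delta\le m^{\gamma-1}$ and $1\le y\le m$, we have $1+\delta y\le2y^\gamma\le2e^{\gamma h'}$. Hence

$$\Big\langle\frac{\theta'_fQ(\sigma_f)}{\theta_f}\Big\rangle\ge\frac18e^{h-(1+\gamma)h'}\tag7$$

By (6), (7) and $1-p\le h$, the left side of the lemma is at least $I+J-h/b$, where

$$I=(p'-p)P(p)\qquad\qquad J=\frac{1-p}{8b^2}\,e^{h-(1+\gamma)h'}\ge0$$

Put $\beta=\log(16b^2)\ge1$. It remains to show that

$$I+J\ge\Big(1-\frac\beta{\log k}\Big)h-(1+\gamma)h'\tag8$$

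Since $P$ is decreasing on $[0,1]$, we have $I\ge\int_p^{p'}P(z)\,dz$. There are three cases.

- If $p\ge p'$, then $P(z)\le1/z$ gives $I\ge h-h'$.
- If $1/k\le p<p'$, then
$$I\ge h-h'-\int_p^1\frac{(1-z)^k}z\,dz\ge h-h'-\frac{e^h-1}k\ge h-h'-\frac h{\log k}$$
The last step uses the convexity of $e^h$ on $[0,\log k]$.
- If $p<p'$ and $p<1/k$, then $I\ge0$ and $1-p\ge1/2$. Hence $J\ge e^{h-(1+\gamma)h'-\beta}\ge h-(1+\gamma)h'-\beta$. Here $h>\log k$, so $\beta\le\beta h/\log k$.

In each case (8) follows. □

**Proof of theorem 4.** Apply lemma 4 with $\theta=\theta^\tau$ and any $\theta'\in\Theta_\tau$, and sum over examples. The left sides total $U(\theta^\tau)\cdot(\theta'-\theta^\tau)\le0$, so

$$(1-\eta)H(\theta^\tau)\le(1+\gamma)H(\theta')$$

Let $\theta^*$ minimize $H$, and take $\theta'_{fj}=(1-L\tau)\theta^*_{fj}+\tau$. Then $H(\theta')\le H^*-N\log(1-L\tau)$. Let $\tau\to0$. Since $H$ is continuous as a function into $[0,\infty]$, the bound passes to the limit point. □

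**Corollary 2** *Let $m\to\infty$, with $1\le k\le m$ and $\log k/\log m\to\alpha$. For any $L\ge2$,*

$$\rho(k,m)\to\max\{1,\ 2-2\alpha\}$$

**Proof.** For $\alpha<1/2$, theorem 3 applies with $\log n=(1-2\alpha+o(1))\log m$ and gives the lower bound. For $\alpha\ge1/2$ the lower bound is trivial. For $\alpha>0$, theorem 4 applies with $\eta\to0$ and $\gamma\to\max\{0,1-2\alpha\}$ and gives the upper bound. For $\alpha=0$, use raw precision and theorem 1. □

Comparing the two corollaries, the guarantee of $r$ iterations of DL-EM is first matched at $\alpha=(r-1)/(2r)$.

## 5 Stable Labelings

In the data sets above, even a good classifier gives most positive examples a small probability. The labeling step of the Yarowsky algorithm, which gives $x$ the label $\arg\max_j\pi_x(j)$, would overturn their labels unless they were protected as seeds. One might hope that the lower bounds disappear for labelings that the algorithm can sustain. With enough labels they do not.

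Call a data set *stable* if $Y(x)$ is the unique maximizer of $\pi_x$, for every $x$, under each of the classifiers $q=\theta^{(1)},\theta^{(2)},\dots$ and under some minimizer of $H$.

**Theorem 5** *Fix $r$ and $k$, and let $m$ and $L$ be unrestricted. Even on stable data sets, no $r$-local learner achieves a ratio below $1+1/r$, and no order-$k$ learner achieves a ratio below 2.*

**Proof.** Given a data set $X$ with two labels and an integer $M$, we define a data set $X'$. Let $c$ and $c'$ range over $\{1,\dots,M\}$. The labels are $(+,c)$ and $(-,c')$, and the features are the triples $(f,c,c')$.

- A positive example $x$ yields, for each $c$, an example with label $(+,c)$. Its features are the $(f,c,c')$ with $f\in F_x$ and $c'$ arbitrary.
- A negative example $x$ yields, for each $c'$, an example with label $(-,c')$. Its features are the $(f,c,c')$ with $f\in F_x$ and $c$ arbitrary.

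A classifier $\theta$ for $X$ *lifts* to $X'$: feature $(f,c,c')$ gives probability $\theta_{f+}$ to $(+,c)$ and $\theta_{f-}$ to $(-,c')$. Each copy of $x$ then gives probability $p_x$ to its own label and at most $1/M$ to any other. The value of $H$ is multiplied by $M$.

Conversely, a classifier $\theta'$ for $X'$ *projects* to $X$. Let $\theta_{f+}$ be the average, over $c$ and $c'$, of the probability that $(f,c,c')$ gives to $(+,c)$, and let $\theta_{f-}=1-\theta_{f+}$. Then $p_x$ is at least the average of the corresponding probabilities for the copies of $x$. By Jensen's inequality, $H(\theta')\ge MH(\theta)$. It follows that the minimum of $H$ on $X'$ is $MH^*$, and that projecting does not increase the ratio.

For $t\ge1$, the DL-EM iterate $\theta^{(t)}$ on $X'$ is the lift of the one on $X$. This holds by induction, since each weight $w_x^{(t)}(f)$ is divided equally among $M$ features. On $X$, step (2.3) gives $\theta^{(t)}_{fY(x)}\ge w_x^{(t-1)}(f)/N$, so $p_x^{(t)}\ge1/(mN)$. Hence $X'$ is stable once $M$ exceeds both $mN$ and every $1/p_x$ for some fixed minimizer of $H$. We choose one such $M$ for the finitely many data sets of theorem 2 or theorem 3.

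Given a learner, define a new one that forms $X'$, runs the given learner, and projects. An isomorphism between the $r$-neighborhoods of $f$ and $g$ induces one between those of $(f,c,c')$ and $(g,c,c')$. So the new learner is $r$-local if the given one is. Each order-$k$ count of $X'$ is either identically zero or equal to a fixed order-$k$ count of $X$. So the new learner has order $k$ if the given one does. Apply theorem 2 or theorem 3 to the new learner, and let $m\to\infty$. □

These labelings are reached from arbitrarily small fractions of seeds. Take a stable data set, make many copies of each example, and label only one copy. Abney's algorithm Y-1/DL-1-R trains raw precision on the labeled examples, and then applies the labeling step to every example whose prediction is not uniform. Its first iteration gives every copy its intended label, and its second changes nothing. The algorithm can therefore stop with $H$ arbitrarily close to twice the minimum for its own final labeling. By theorem 1, it never does worse when it stops with all examples labeled.

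## 6 Conclusion

For the mean prediction rule and a fixed labeling, we have determined how far the base learners of the Yarowsky algorithm can be improved in the worst case. Raw precision is within a factor 2 of the minimum of $H$. With $m$ unrestricted, no 1-local learner and no learner of fixed order has a better guarantee. Likewise, $r$ iterations of DL-EM achieve $1+1/r$, which is exactly optimal among $r$-local learners. As $m\to\infty$, counts of order $m^\alpha$ achieve $\max\{1,2-2\alpha\}$ and no better.

The hard data sets are large, and the lower bounds approach their limits only at rate $\log\log m/\log m$. We have not determined the best ratios for small fixed $m$, or for stable data sets with only two labels. Our results also do not address the choice of labeling itself, or Yarowsky's original rule of predicting by the strongest feature.
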